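# Optimal Sliding Reconstruction of Sub-Nyquist Radar Echoes at Every Look-Ahead for Long Random Phase Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A real-time radar receiver must estimate each range cell from samples that extend only a limited time, the look-ahead, past the arrival of its echo. This paper determines the smallest possible mean squared error at every look-ahead for the random demodulator, and gives a sliding algorithm that attains it. The pulse is a random binary code of length $W\to\infty$, the down-sampling rate $R$ is fixed, and the noise is Gaussian. The gains are on-grid and i.i.d., with a known law that is symmetric, sub-Gaussian and not Gaussian. Far from the start of reception, the optimal error is given by the least solution of a fixed-point equation. The algorithm needs $O(W)$ storage and $O(\log W)$ operations per Nyquist interval. It comes arbitrarily close to the optimum at all look-aheads at once, with an arbitrarily small loss of signal-to-noise ratio (SNR). No loss is needed outside a countable set of SNRs. Suppose a fraction $p<1/R$ of the cells hold targets whose gains have a density. Then, at high SNR $t$ and a look-ahead of $a\le 1$ pulse widths, the optimal error is $\min\{1,\,t^{-1}a^{-1/(1-pR)}\}$ to first order in the exponent.**

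## I. INTRODUCTION

The random demodulator (RD) [2] samples a wideband signal far below its Nyquist rate. For a pulsed radar, however, the reconstruction problem over a whole receive interval is too large to solve at once. Zhang, Xi, Chen, Zhang and Liu [1] observed that the measurement matrix is banded, and proposed segment-sliding reconstruction (SegSR). They bounded the interference from adjacent segments, which they call virtual noise. Their simulations suggest that segments of a few pulse widths are nearly optimal.

This leaves two questions. How much accuracy must *any* receiver give up when it reports a range cell after a fixed delay? Can a receiver with bounded storage and little computation reach that limit?

Existing streaming methods do not settle them. The sparse solvers in [3], [4] are not compared with the optimal estimator, and the guarantees in [5] concern least squares. The second question is also delicate in itself. For dense Gaussian matrices and sparse signals, the known noise-robust efficient algorithms miss the Bayes error over a wide range of sampling rates.

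The closest theory is that of spatial coupling [6], [7]. Donoho, Javanmard and Montanari [8] proved that message passing reaches the information-theoretic sampling rate for specially designed banded matrices with independent Gaussian entries. Takeuchi [9] treated orthogonally invariant blocks. For Gabor and Hadamard constructions, [10] and [11] give numerical evidence. Windowed decoding of coupled codes is analyzed in [12]. These works do not determine the optimal error at a prescribed delay. Their proofs also do not cover the RD, whose columns are all generated by one pulse and one chipping sequence.

We answer both questions for long random phase codes and i.i.d. symmetric gains, under the assumptions of Section II.

(a) We give a sliding algorithm whose error at every look-ahead $a$ is at most a function $D(a,t)$, up to arbitrarily small losses in error and SNR.

(b) We prove that, far from the start of reception, no estimator of any complexity does better.

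(c) For sparse scenes with continuous gains, we find the exact high-SNR tradeoff between look-ahead, sampling rate and error.

The main idea is that a causal receiver starts with perfect knowledge of the past, because no echo precedes the start of reception. It can therefore start from *any* self-consistent error profile and carry that profile along as it slides. In particular, it can carry the profile that minimizes the free energy. This one fact gives both the algorithm and the converse.

Several tools come from elsewhere. The update is a form of orthogonal approximate message passing [13]. Its analysis uses sign symmetry, as in [14], and cactus diagrams, as in [15], [16]. We prove the version needed here, with position-dependent variances and an unbounded spectrum. The walk counting adapts that for Toeplitz matrices [17]. Obtaining a converse by integrating an achievable error is the area argument of [18], [19].

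Section II states the model and Section III analyzes the measurement matrix. Section IV describes the algorithm, Section V gives the theorems, and Section VI discusses cost. Section VII concludes. The proofs are in the Appendix.

*Notations*: $\mathbf A_n$ is column $n$ of $\mathbf A$, $\|\cdot\|$ is the operator norm, and $x^+=\max(x,0)$. Expectations include the code and the chips. We ignore the rounding of lengths such as $TW$ to multiples of $R$.

## II. Background Materials and Problem Statement

### A. Signal Model

Time is measured in Nyquist intervals. The pulse is $s_0,\dots,s_{W-1}$, with $s_k=0$ for all other $k$. The gain at delay $n\ge0$ is $x_n$. The RD multiplies the echo by chips $c_\tau$ and integrates over $R$ slots:

$$y_m=\sum_{n\ge0}A_{mn}x_n+w_m,\qquad A_{mn}=\frac1{\sqrt W}\sum_{\tau=mR}^{mR+R-1}c_\tau s_{\tau-n},\qquad m\ge0. \tag{1}$$

Throughout, the code, chips, gains and noise are independent, and we assume the following.

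- **(A1)** The $s_k$ and $c_\tau$ are independent uniform signs known to the receiver. The integer $R\ge1$ is fixed and $W\to\infty$.
- **(A2)** The $x_n$ are i.i.d. copies of a variable $X\not\equiv0$ whose law is known, symmetric, sub-Gaussian and not Gaussian.
- **(A3)** The $w_m$ are i.i.d. $\mathcal N(0,1/t)$, with $t>0$ known.

The optimal error at a look-ahead of $a$ pulse widths is

$$\mathcal M_n(a,t)=\mathbb E\big(x_n-\mathbb E[x_n\mid \mathbf A,\ \{y_m:(m+1)R\le n+aW\}]\big)^2. \tag{2}$$

For comparison, SegSR with segment length $S$ has a look-ahead between $S$ and $S+1$.

### B. Scalar Estimation

Let $\operatorname{mmse}(\lambda)$ be the least mean squared error in estimating $X$ from $\sqrt\lambda X+Z$, where $Z\sim\mathcal N(0,1)$. By the I-MMSE identity [20],

$$J(\lambda):=\int_0^\lambda \operatorname{mmse}=2I(X;\sqrt\lambda X+Z).$$

The proofs use auxiliary observations $r_n=\sqrt b\,x_n+\xi_n$, with independent standard Gaussian $\xi_n$. The actual receiver has $b=0$. Define

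$$g_b(\lambda)=\Big(\frac1{\operatorname{mmse}(b+\lambda)}-\lambda\Big)^{-1}. \tag{3}$$

The quantity $-\operatorname{mmse}'$ is the mean square of the posterior variance [21]. At positive SNR that variance is constant only for Gaussian $X$, so $-\operatorname{mmse}'>\operatorname{mmse}^2$. Hence $g_b$ is positive, continuous and strictly decreasing, with $g_b(0)=\operatorname{mmse}(b)$.

## III. Structure of the Measurement Matrix and the Virtual Noise

At a time $N$ divisible by $R$, the rows $m<N/R$ are available, and column $n<N$ has *age* $a(n)=(N-n)/W$. We keep only these rows. We also extend $\mathbf A$ to negative indices, using further independent chips.

A *profile* is a bounded nonincreasing function $v:(0,\infty)\to[0,\infty)$. It assigns the error variance $v_n=v(a(n))$ to column $n$. Put $\mathbf V=\operatorname{diag}(v_n)$ and

$$\mathbf G=t^{-1}\mathbf I+\mathbf{AVA}^T,\qquad \lambda_n=\mathbf A_n^T(\mathbf G-v_n\mathbf A_n\mathbf A_n^T)^{-1}\mathbf A_n .$$

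Thus $\lambda_n$ is the precision of the best unbiased linear estimate of $x_n$ when the other cells act as noise. Also $K_n:=\mathbf A_n^T\mathbf G^{-1}\mathbf A_n=\lambda_n/(1+v_n\lambda_n)$.

To describe the limit of $\lambda_n$, let $\pi$ be a permutation of $\{1,\dots,j\}$. Set $a_0=a$, $a_i'=a_{i-1}-k_i$ and $a_i=a_i'+k_{\pi(i)}$. Let $c(\pi)$ be the number of distinct functions of $\mathbf k$ among $a_1',\dots,a_j'$. Let $\nu_{a,v}$ be the measure on $[0,\infty)$ with moments

$$\int\zeta^{j-1}d\nu_{a,v}=\sum_\pi R^{\,j-c(\pi)}\int_{[0,1]^j}\prod_{i=1}^j\mathbf 1\{a_i'>0\}\prod_{i=1}^{j-1}v(a_i)\,d\mathbf k,\qquad j\ge1. \tag{4}$$

The sum is over the permutations that map no proper initial segment of $\{1,\dots,j\}$ onto itself. Define

$$\lambda(a;v,t)=\int\frac{d\nu_{a,v}(\zeta)}{t^{-1}+\zeta},\qquad \kappa(a;v,t)=\frac{\lambda(a;v,t)}{1+v(a)\lambda(a;v,t)}. \tag{5}$$

**Lemma 1:** Consider profiles bounded by a fixed $\bar v$.

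1. The measure $\nu_{a,v}$ exists and is unique. Moreover $\mathbb E|\lambda_n-\lambda(a(n);v,t)|\to0$, uniformly in $n$ and $v$.
2. We have $0<\lambda\le t\min(a,1)$. The function $\lambda$ is nondecreasing in $a$ and $t$, and nonincreasing in $v$. It is 1-Lipschitz in $t$, uniformly continuous in $a$ (uniformly in $v$), and continuous under almost-everywhere convergence of $v$.
3. For $t'<t$ there is $\theta_0>1$ such that $\lambda(a;\theta v,t)\ge\lambda(a;v,t')$ for all $a$, $v$ and $1\le\theta\le\theta_0$.
4. For every $\varepsilon>0$ there is a polynomial $q$ such that, for all large $W$ and all $n,v$,
$$\mathbb E\,\mathbf A_n^T(\mathbf I+\mathbf G)^2\big(q(\mathbf G)-\mathbf G^{-1}\big)^2\mathbf A_n\le\varepsilon.$$

***Proof***: See Appendix A.

The next lemma shows that the virtual noise can be kept Gaussian even though samples are reused. Restrict $\mathbf A$ to $O(W)$ rows and columns, and index vectors by rows and columns together. A *word* is a product of boundedly many factors, each of which is $\tilde{\mathbf A}=\begin{bmatrix}0&\mathbf A\\ \mathbf A^T&0\end{bmatrix}$ or a bounded nonrandom diagonal matrix. A *filter* is a sum of boundedly many words.

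Let $\omega_j$ be independent symmetric random vectors, independent of $\mathbf A$, with bounded dimension and bounded moments of each order. For a fixed number of steps $l$, consider

$$\mathbf e^{(l)}=\boldsymbol\Psi^{(l)}\mathbf f^{(l)},\qquad f_j^{(l)}=F_j^{(l)}\big(\omega_j,e_j^{(1)},\dots,e_j^{(l-1)}\big).$$

Here each $\boldsymbol\Psi^{(l)}$ is a filter with $\mathbb E\Psi^{(l)}_{jj}=0$. Each $F_j^{(l)}$ is an odd polynomial of bounded degree and coefficients.

In the *nominal model*, $e_j$ is replaced by a centered Gaussian vector $\gamma_j$, independent of $\omega_j$, with

$$\mathbb E\,\gamma_i^{(l)}\gamma_i^{(l')}=\sum_j\mathbb E\big[\Psi^{(l)}_{ij}\Psi^{(l')}_{ij}\big]\,\mathbb E\big[(F_j^{(l)}F_j^{(l')})(\omega_j,\gamma_j)\big].$$

**Lemma 2:** Suppose that $\mathbb E\,\partial F_j^{(l)}/\partial\gamma_j^{(l')}=0$ in the nominal model, for all $j$ and $l'<l$. Then, uniformly in $i$, for every polynomial $H$ and every filter $\mathbf M$,

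$$\mathbb EH(\omega_i,e_i)=\mathbb EH(\omega_i,\gamma_i)+o(1), \tag{6}$$

$$\mathbb E(\mathbf M\mathbf f^{(l)})_i^2=\sum_j\mathbb EM_{ij}^2\;\mathbb EF_j^{(l)}(\omega_j,\gamma_j)^2+o(1). \tag{7}$$

***Proof***: See Appendix B.

## IV. Sliding Reconstruction Scheme

For $0<T\le\infty$, consider the profiles that solve

$$v(a)=g_b\big(\lambda(a;v,t)\big)\quad(a\le T),\qquad v(a)=0\quad(a>T). \tag{8}$$

On $(0,T]$, every solution is uniformly continuous and at least $g_b(t)$, and $v(0+)=g_b(0)$.

By Lemma 1, iterating (8) from $v=0$ gives profiles that increase to the least solution. For $b=0$, call this solution $v_T$ and define

$$D_T(a,t)=\operatorname{mmse}\big(\lambda(a;v_T,t)\big),\qquad D=D_\infty. \tag{9}$$

Each iterate is continuous and nonincreasing in $t$. As $T\uparrow\infty$, it increases to the corresponding iterate for $T=\infty$. Exchanging increasing limits shows that $D_T$ is nonincreasing and right-continuous in $t$, that $v_T\uparrow v_\infty$, and that $D_T\uparrow D$.

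The algorithm uses a profile $u$ slightly above a solution of (8), a window of $S$ pulse widths, and a slide of $h$ pulse widths. It stores estimates $\bar x_n$ whose nominal error variance is exactly $u_n$. The matrix $\mathbf G$ is formed with $u$, and

$$\alpha_n=\mathbb E\,\mathbf A_n^Tq(\mathbf G)\mathbf A_n,\qquad \rho_n=\alpha_n^{-2}\,\mathbb E\,\mathbf A_n^Tq(\mathbf G)^2\mathbf G\mathbf A_n-u_n. \tag{10}$$

To *dither* a number means to add independent centered Gaussian noise to it. All parameters are chosen in Appendix C.

**Algorithm 1. Sliding reconstruction**

Start at a time $N\le0$ and repeat the following steps. Steps 2)–5) apply to the cells $n\ge0$ of age at most $S$.

1) Fill the rows $m<0$ with simulated noise. For $n<0$, where $x_n=0$, draw $\bar x_n\sim\mathcal N(0,u_n)$.

2) Compute $z_n=\bar x_n+\alpha_n^{-1}\mathbf A_n^Tq(\mathbf G)(\mathbf y-\mathbf A\bar{\mathbf x})$.

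3) Dither $z_n$ to raise its nominal error variance from $\rho_n$ to a prescribed value $1/\hat\lambda_n$. If $\hat\lambda_n=0$, then $z_n$ is neither computed nor used.

4) Output $\hat x_n$, a polynomial approximation to the scalar posterior mean given $z_n$.

5) Set $\bar x_n=\eta_n(z_n)$, where $\eta_n$ is an odd polynomial whose derivative has nominal mean zero. Dither it to the nominal error variance $u(a(n)+h)$.

6) Advance $N$ by $hW$. Each new cell starts from the estimate zero, dithered to error variance $u_n$.

## V. Effect of the Look-Ahead on Reconstruction Performance

### A. The Optimal Error

Let $\hat x_n(a)$ be the last output for cell $n$ produced by time $n+aW$, or zero if there is none.

**Theorem 1:** Assume (A1)–(A3), and let $0<t'<t$ and $\varepsilon>0$. The profile, window, slide and polynomials of Algorithm 1 can be chosen independently of $W$ so that, for all $a>0$ and all $T<\infty$,

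$$\limsup_{W\to\infty}\ \max_{0\le n<TW}\mathbb E\big(\hat x_n(a)-x_n\big)^2\le D(a,t')+\varepsilon .$$

***Proof***: See Appendix C.

Neither the algorithm nor the bound depends on $T$. In this limit, errors do not accumulate as the window slides.

**Theorem 2:** Assume (A1)–(A3). For all $t>0$ and $0<a<T<\infty$,

$$\liminf_{W\to\infty}\ \inf_{n\ge TW}\mathcal M_n(a,t)\ge D_T(a,t).$$

The right side increases to $D(a,t)$ as $T\to\infty$.

***Proof***: See Appendix D.

The function $D$ is monotone in both arguments and continuous in $a$. Considering rational $a$ shows that, for $t$ outside one countable set, $D(a,t')\to D(a,t)$ as $t'\uparrow t$, for every $a$. Including $a=\infty$ in this argument makes the convergence uniform in $a$. For every such $t$,

$$\lim_{T\to\infty}\liminf_{W\to\infty}\mathcal M_{TW}(a,t)=\lim_{T\to\infty}\limsup_{W\to\infty}\mathcal M_{TW}(a,t)=D(a,t),$$

and one sliding receiver is within $\varepsilon$ of this optimum at every look-ahead.

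### B. Look-Ahead, Sampling Rate and SNR

**Theorem 3:** Assume (A1)–(A3). Suppose that $X$ is zero with probability $1-p$ and otherwise has a density, where $0<p<1/R$. Then, for every $\alpha\ge0$,

$$\lim_{t\to\infty}\frac{\log D(t^{-\alpha},t)}{\log t}=-\Big(1-\frac{\alpha}{1-pR}\Big)^+ .$$

***Proof***: See Appendix E.

The limits in $W$ and in range are taken before the limit in $t$. The number $pR$ is the mean number of targets per sample.

For $\alpha=0$, any rate above one sample per target gives error $t^{-1+o(1)}$ after a single pulse width. Accurate reconstruction becomes possible once a fraction of about $t^{-(1-pR)}$ of the echo has arrived. For example, $R=5$ and $p=0.1$ give an error of order $1/(ta^2)$ in the exponent. An isolated target at a known position would give $1/(ta)$.

## VI. Storage Requirements and Computational Complexity

### A. Storage Requirements

If $q$ has degree $d$, Step 2) involves only data of age at most $S+d+2$. The numbers $\alpha_n$, $\rho_n$ and $\hat\lambda_n$ are nonrandom and depend only on $N-n$, so they are tabulated in advance. The storage is $O((S+d+1)W)$ numbers, whatever the receive time.

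### B. Computational Complexity

Each slide uses $2d+2$ products with $\mathbf A$ or $\mathbf A^T$. Each product is an FFT convolution combined with sign changes and sums. There are $1/h$ slides per pulse width, so the cost is $O(\log W)$ arithmetic operations per Nyquist interval. The constants depend on $X$, $R$, $t$, $t'$ and $\varepsilon$. We do not estimate them, and they may be large.

## VII. Conclusions and Discussions

Under (A1)–(A3), we have established the following.

1) The least solution of (8) gives the optimal error at each look-ahead far from the start of reception, for all but countably many SNRs.
2) A sliding receiver with $O(W)$ storage approaches this error.
3) For sparse continuous gains at high SNR, the exponent $1/(1-pR)$ governs the cost of a short look-ahead.

The results are asymptotic in the pulse length. They do not cover off-grid targets, or the chirp pulses and positive gains simulated in [1]. The random code is used in Lemma 3, and the symmetry of the gains is used in Lemma 2.

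## Appendix

We write $Y\prec W^{-c}$ if $\|Y\|_{L^r}=O(W^{\varepsilon-c})$ for all $r$ and all $\varepsilon>0$, uniformly in the free indices.

### A. Proof of Lemma 1

**Lemma 3:** Every word $\mathbf M$ satisfies $\|\mathbf M\|\prec1$, $\mathbb EM_{ii}=O(1)$, and

$$M_{ij}-\mathbf 1\{i=j\}\,\mathbb EM_{ii}\prec W^{-1/2}.$$

***Proof***: We have $\|\mathbf A\|\le\sqrt{R/W}\,\sup_\vartheta|\sum_k s_ke^{\mathrm ik\vartheta}|$. This is $\prec1$, by Hoeffding's inequality on a fine grid.

Suppose $\mathbf M$ has $n\ge1$ factors $\tilde{\mathbf A}$. Then $M_{ij}$ is $W^{-n/2}$ times a sum over walks from $i$ to $j$, with bounded weights. Each step has a slot $\tau$ and a tap $k\in[0,W)$. It joins column $\tau-k$ to row $\lfloor\tau/R\rfloor$ and carries the sign $c_\tau s_k$. Let $\chi$ be the product of these signs, regarded as a monomial.

Given its start, a walk is determined by its taps and $O(1)$ further choices. Place row $m$ at position $mR$. The displacement of a walk is then a signed sum of its taps, plus $O(1)$. A walk with $\chi\equiv1$ repeats every tap, which gives $\mathbb EM_{ii}=O(1)$.

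*Claim:* among the pairs of walks from $i$ to $j$ with $\chi\chi'\equiv1$, all but $O(W^{n-1})$ have $i=j$ and $\chi\equiv1$.

Every tap occurs an even number of times in such a pair. Discarding $O(W^{n-1})$ pairs, we may assume that there are $n$ distinct taps, each used twice. Fix the pairing pattern and regard these taps as free variables.

Confining a nonzero linear form in the taps to a set of bounded size leaves only $O(W^{n-1})$ pairs. Since the endpoints are fixed, we may therefore assume that each walk uses each of its taps once in each direction. In particular, the two walks share no tap. For the same reason, we may assume that visits whose signed sums are different linear forms occur at different rows or columns.

Group the visits of one walk into classes according to their forms. These classes do not cross. Indeed, take four visits in order, with the first and third equivalent and the second and fourth equivalent. A tap used between the second and third visits must have its partner there too. So all four visits are equivalent.

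Consider a class of row visits with nonzero form. Each visit has an entry slot and an exit slot. We show, from the innermost classes outward, that the differences between exit and entry slots sum to zero over the class.

Between consecutive visits of the class, the taps cancel and the nested classes contribute no displacement. Each entry slot therefore equals the previous exit slot. The chips of the class then multiply to $c_\tau c_{\tau'}$, where $\tau$ is the first entry and $\tau'$ is the last exit. No other class of either walk uses this row, so $\chi\chi'\equiv1$ forces $\tau=\tau'$.

If $i$ is a column, it follows that $j=i$ and $\chi\equiv1$. If $i$ is a row, each return to the zero form enters by the slot at which the walk last left it. Again $j=i$ and the chips cancel. This proves the claim.

The claim shows that $M_{ij}-\mathbf 1\{i=j\}\mathbb EM_{ii}$ has second moment $O(1/W)$. It is a polynomial of bounded degree in independent signs. For such polynomials, every $L^r$ norm is at most a constant times the $L^2$ norm [22]. ■

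**Proof of Lemma 1:** Apply the same count to single walks in $\mathbb E\,\mathbf A_n^T(\mathbf{AVA}^T)^{j-1}\mathbf A_n$. Apart from $O(W^{j-1})$ walks, those with $\chi\equiv1$ are specified by three things:

- the $j$ taps;
- a permutation $\pi$ matching the steps in the two directions;
- in each class of row visits, slots such that every entry equals the previous exit, cyclically.

Conversely, every such choice gives a closed walk with $\chi\equiv1$. A class with $i$ visits allows $R^{i-1}$ choices of slots, giving $R^{j-c(\pi)}$ in total. The moment is therefore at most $j!\,(R\bar v)^{j-1}+O(1/W)$, for any weights in $[0,\bar v]$.

Column visits with zero form occur at $n$ itself. Setting $v_n=0$ thus removes exactly the permutations excluded from (4). All remaining weights, including the cutoff on rows, are bounded monotone functions of nonconstant forms. The sum is therefore a Riemann sum for (4), with uniform error $O(1/W)$.

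For the same reason, (4) is Lipschitz in $a$, uniformly in $v$. By dominated convergence it is continuous in $v$. The moment bound gives existence and uniqueness of $\nu_{a,v}$.

For part 4, every limit point of the mean spectral measures of $\mathbf{AVA}^T$ at $\mathbf A_n$ satisfies $\int e^{\zeta/(2R\bar v)}\le4$. Along a convergent subsequence, integrals of continuous functions of polynomial growth also converge. For any $c>0$, polynomials approximate every bounded continuous function on $[0,\infty)$ in the norm $\sup_\zeta|\cdot|\,e^{-c\zeta}$ [23]. Approximating $1/(t^{-1}+\zeta)$ with $c=1/(8R\bar v)$ proves part 4. The proof also applies when $v_n$ is set to zero.

Thus $\lambda_n$ is uniformly approximated in $L^1$ by diagonal entries of filters, and these concentrate by Lemma 3. This proves part 1, as well as the continuity in $a$ and $v$.

Monotonicity in $v$ holds already for $\lambda_n$. After translation by $R$, an older column has more rows and sees smaller variances, which gives monotonicity in $a$. The rest of part 2 follows from (5), because $\nu_{a,v}$ has mass $\min(a,1)$.

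For part 3, (4) shows that $\nu_{a,v}$, once normalized, has mean at most $R\bar v$. By Jensen's inequality,

$$\lambda(a;v,t)-\lambda(a;v,t')\ge\frac{(1/t'-1/t)\min(a,1)}{(1/t'+R\bar v)^2}\ge c\,\lambda(a;v,t'),$$

where $c>0$ does not depend on $a$ or $v$. Since $\lambda(a;\theta v,t)\ge\lambda(a;v,t)/\theta$, we can take $\theta_0=1+c$. ■

### B. Proof of Lemma 2

Call a matrix *small* if its norm is $\prec W^{-1/2}$. Call it *admissible* if it is a filter plus a small matrix. By Lemma 3, admissible matrices are closed under products, transposition and taking the diagonal. Their off-diagonal entries are $\prec W^{-1/2}$. A product with a small factor is small, and so is the diagonal of a small matrix.

Consider a fixed connected rooted multigraph with all degrees even. Its edges carry admissible matrices, and its vertices carry admissible diagonal weights. Loops are absorbed into the weights. The *value* of the graph is the sum of the products of the corresponding entries, over injective labelings with root label $i$.

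**Lemma 4:** Suppose that some edge or weight is small, or that two vertices are joined by three edge-disjoint paths. Then the value is $\prec W^{-1/2}$.

***Proof***: We induct on the number $n$ of non-root vertices. The case $n=0$ is immediate.

If all non-root vertices have degree at least four, there are at least $2n+1$ edges. The value is then $\prec W^nW^{-(2n+1)/2}=W^{-1/2}$.

Otherwise some non-root vertex has degree two. Summing its label without restriction replaces its two edges and its weight by their matrix product. We then subtract the terms in which its label equals that of another vertex. Each resulting graph is connected and even, and has fewer vertices. Each still satisfies the hypothesis, since a vertex of degree two cannot be an endpoint of three edge-disjoint paths. ■

**Proof of Lemma 2:** Expand $H(\omega_i,e_i)$ as a finite sum over rooted ordered trees. A node carries a monomial of $H$ or of some $F^{(l)}$. It has one child for each factor $e^{(l')}$, joined to it by an edge carrying $\boldsymbol\Psi^{(l')}$.

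Merge the nodes with equal labels into vertices, and take the expectation over the $\omega_j$. The result is a sum of values of graphs.

At a non-root node, the degree in $\omega$ has the same parity as the number of incident edges, because $F$ is odd. By symmetry of $\omega$, every non-root vertex therefore has even degree. The root then has even degree too.

Loops are small, since $\mathbb E\Psi^{(l)}_{jj}=0$. By Lemma 4, only loopless *cacti* remain. These are the graphs in which every edge lies on exactly one simple cycle.

We may now require labels to be distinct only within each cycle. The added labelings belong to quotient graphs that have fewer vertices but split into the same number of simple cycles. A cactus with $E$ edges and $C$ cycles has $E-C+1$ vertices. These quotients are therefore not cacti, and Lemma 4 applies to them.

Orient the edges from parent to child. The *top* of a cycle is its vertex nearest the root. Each non-root vertex is a non-top vertex of exactly one cycle. At least one of its two edges on that cycle points into it, since it is reached from the root. Call the vertex a *relay* if the other edge points out.

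*Terms without relays.* In a cycle of length $k$, each of the $k-1$ non-top vertices receives two edges. Hence $k=2$, and both edges point away from the top.

These terms pair the children at each vertex in all possible ways, which is Wick's formula. They sum to $\mathcal G_i(H)$. Here $\mathcal G_i$ denotes expectation over $\omega_i$ and over an independent Gaussian vector with the recursively defined covariance

$$\sum_{j\ne i}\Psi^{(l)}_{ij}\Psi^{(l')}_{ij}\,\mathcal G_j\big(F_j^{(l)}F_j^{(l')}\big).$$

By Lemma 3 and induction on the step, this covariance differs from the nominal one by $\prec W^{-1/2}$.

*Terms with relays.* Consider a relay with no other relay in the part of the cactus hanging from it. It has exactly one incoming edge, so it contains a single node. Among such relays, choose the first in depth-first order.

Its node carries a monomial of some $F^{(l)}_j$. One child edge, from some step $l'$, continues along the cycle. The other children are paired as above.

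Fix the rest of the term, and sum over the monomial, the position of the continuing child, and the hanging part. These changes do not alter which relay is chosen. The sum produces the vertex weight $\mathcal G_j(\partial F_j^{(l)}/\partial\gamma_j^{(l')})$, which is small by hypothesis. Lemma 4, applied to the resulting graph and its quotients, shows that these terms are $\prec W^{-1/2}$. This proves (6).

For (7), write $\mathbf M=\boldsymbol\Delta+\boldsymbol\Psi$ with $\boldsymbol\Delta=\mathbb E\operatorname{diag}\mathbf M$. Append the step $\boldsymbol\Psi\mathbf f^{(l)}$ and apply (6). The cross term vanishes in the nominal model, by Gaussian integration by parts and the hypothesis. ■

### C. Proof of Theorem 1

We prove a more general statement, which Appendix D also uses. Let $v$ be *any* solution of (8) with parameters $(t',b,T)$, where $t'<t$, and let the polynomials also use $r_n$. We show that, at update times $N\le TW$ with $N=O(W)$,

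$$\mathbb E(\hat x_n-x_n)^2\le\operatorname{mmse}\big(b+\lambda(a(n);v,t')\big)+\varepsilon+o(1),\qquad 0\le n<N. \tag{C.1}$$

We also show that (7) holds for $\mathbf f=(\mathbf w,\mathbf x-\bar{\mathbf x})$, with variances $1/t$ and $u_n\le\theta v_n$. Here $\theta>1$ can be arbitrarily close to one.

*Denoisers.* Let $z=X+e$ with $e\sim\mathcal N(0,1/\lambda)$. Put $\mu=\operatorname{mmse}(b+\lambda)$ and $\eta^*=\mathbb E[X\mid z,r]$. Then $\mathbb E\,\partial_z\eta^*=\lambda\mu$ and $\mathbb E[(\eta^*-X)e]=\mu$. Hence

$$\eta=\frac{\eta^*-\lambda\mu z}{1-\lambda\mu}$$

has mean derivative zero and error $\mu/(1-\lambda\mu)=g_b(\lambda)$.

Since $(z,r)$ is sub-Gaussian and symmetric, odd polynomials approximate $\eta$ and $\eta^*$ in $L^2$. The mean derivative equals $\lambda\,\mathbb E[e\eta]$, which is continuous in $L^2$. Subtracting a small multiple of $z$ therefore makes it exactly zero. When $\lambda=0$, and for new cells, we approximate $\mathbb E[X\mid r]$ instead.

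*Profile and slide.* Take $1<\theta\le\min(\theta_0,2)$ and put $\Delta=\frac14(\theta-1)\inf_{a\le T}v(a)>0$.

- If $T<\infty$, let $S=T$ and $u=\theta v$.
- If $T=\infty$, choose $S$ with $v(S)\le v(\infty)+\Delta$. Let $u=\theta v$ on $(0,S]$, and $u=\theta v(\infty)$ beyond $S$.

By uniform continuity, a small enough $h$ gives

$$u(a+h)\ge v(a)+2\Delta\qquad(0\le a\le S,\ a+h\le T). \tag{C.2}$$

*Filter.* Round $(\lambda(a(n);v,t')-\delta)^+$ down to a multiple of $\delta$, and call the result $\hat\lambda_n$. For small $\delta$ we have $g_b(\hat\lambda_n)\le v_n+\Delta$. Finitely many polynomials $\eta_n$ therefore achieve nominal errors of at most $v_n+2\Delta$. By (C.2), Steps 5) and 6) are possible.

If $\hat\lambda_n>0$, Lemma 1(3) gives $\lambda(a(n);u,t)\ge\hat\lambda_n+\delta$. By parts 1 and 4 of that lemma, both expectations in (10) can be made uniformly close to $\kappa(a(n);u,t)$. This number is bounded away from zero. Then $\rho_n$ is close to $1/\kappa-u_n=1/\lambda(a(n);u,t)$. So $\rho_n\le1/\hat\lambda_n$, and Step 3) is possible.

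*Analysis.* Before dithering,

$$z_n-x_n=\alpha_n^{-1}\mathbf A_n^Tq(\mathbf G)\big(\mathbf A(\mathbf x-\bar{\mathbf x})+\mathbf w\big)-(x_n-\bar x_n).$$

This is a filter with mean-zero diagonal, applied to $\mathbf f$. If $\mathbf f$ has the stated nominal variances, then $z_n-x_n$ has nominal variance exactly $\rho_n$.

By induction, in the nominal model every denoiser sees exactly the channel for which it was designed. Every stored estimate also has exactly its prescribed variance. Cells that have left the window keep the variance $\theta v(\infty)$.

Only boundedly many steps and $O(W)$ indices are involved. Lemma 2 therefore applies, with $\omega_j$ collecting the gain, noises and dithers at index $j$. This gives (7). For small $\delta$ and accurate output polynomials, it also gives (C.1). When $T=\infty$, a large $S$ and small $h$ extend (C.1) to cells that have left the window.

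Finally, take $b=0$, $T=\infty$ and $v=v_\infty$. The latest update occurred at most $h$ pulse widths ago, and $D(\cdot,t')$ is uniformly continuous. Theorem 1 follows. ■

### D. Proof of Theorem 2

Fix $T<\infty$ and $N=TW$. For a profile cut off at $T$, define

$$\Lambda_T(v,t)=\lim_{W\to\infty}W^{-1}\,\mathbb E\log\det(\mathbf I+t\mathbf{AVA}^T).$$

The derivative of the log-determinant in $v_n$ is $K_n$. The limit therefore exists, by Lemma 1 and integration along the segment from $0$ to $v$. It is nondecreasing and $L^1$-Lipschitz in $v$, and concave in $t$. It satisfies

$$\Lambda_T(v',t)\le\Lambda_T(v,t)+\int_0^T\kappa(a;v,t)(v'-v)\,da,\qquad t\,\partial_t\Lambda_T=\int_0^Tv\kappa\,da. \tag{D.1}$$

Fix $\bar t>t$ and put

$$\Theta_b(w)=\max_{0\le\lambda\le\bar t}\big[J(b+\lambda)-\log(1+w\lambda)\big],$$

$$\mathcal F_T(t,b)=\min_v\Big[\Lambda_T(v,t)+\int_0^T\Theta_b(v(a))\,da\Big].$$

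The minimum is over profiles bounded by $\mathbb EX^2$. It is attained, by Helly's selection theorem.

Also let $\mathcal F^W(t,b)=\frac2WI(\mathbf x;\mathbf y,\mathbf r\mid\mathbf A)$, for the cells and samples before time $N$.

**Lemma 5:** Every minimizer solves (8), after a change on a null set. Moreover $\mathcal F^W(t,b)\to\mathcal F_T(t,b)$.

***Proof***: The derivative in $\lambda$ of the expression defining $\Theta_b$ has the sign of $g_b(\lambda)-w$. The maximizer $\lambda^*$ is therefore unique, and

$$\partial_w\Theta_b=-\frac{\lambda^*}{1+w\lambda^*},\qquad \partial_b\Theta_b=\operatorname{mmse}(b+\lambda^*).$$

Let $v$ be a minimizer. Let $v'(a)$ be the least minimizer of $\kappa(a;v,t)w+\Theta_b(w)$ over $w\in[0,\mathbb EX^2]$. Since $\kappa$ is nondecreasing in $a$, the function $v'$ is a profile. By (D.1) and the minimality of $v$, the value $v(a)$ minimizes the same scalar function for almost every $a$.

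That function has derivative $\kappa-\bar t<0$ at $w=0$, and derivative $\kappa>0$ for $w\ge g_b(0)$. So $v(a)$ is an interior point and $\kappa=\lambda^*/(1+v\lambda^*)$. Thus $\lambda^*=\lambda(a;v,t)$, which lies in $(0,\bar t)$. Hence $v(a)=g_b(\lambda^*)$, which is (8).

The function $\mathcal F_T$ is Lipschitz. Wherever its partial derivatives exist, they equal those of the objective at a minimizer:

$$\partial_b\mathcal F_T=\int_0^T\operatorname{mmse}\big(b+\lambda(a;v,t)\big)\,da,\qquad \partial_t\mathcal F_T=\partial_t\Lambda_T(v,t). \tag{D.2}$$

By the vector I-MMSE identity [20], $W\partial_b\mathcal F^W$ is the optimal squared error for $\mathbf x$, and $W\partial_t\mathcal F^W$ is that for $\mathbf{Ax}$. We bound both by running Algorithm 1 with a minimizer $v$ for $(t',b)$, where $t'<t$. The starting time is chosen so that $N$ is an update time.

*Lower bound.* By (C.1) and (D.2),

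$$\limsup_W\partial_b\mathcal F^W(t,b)\le\partial_b\mathcal F_T(t',b)$$

for almost every $b$. Integrate from $b$ to $B$, using Fatou's lemma. We have $\mathcal F^W(t,B)\ge TJ(B)$, and the choice $v=0$ gives $\mathcal F_T(t',B)\le TJ(B+\bar t)$. Hence

$$\liminf_W\mathcal F^W(t,b)\ge\mathcal F_T(t',b)-T\,\bar t\operatorname{mmse}(B).$$

Let $B\to\infty$ and $t'\uparrow t$.

*Upper bound.* Put $\mathbf H=\mathbf G-t^{-1}\mathbf I$, and estimate $\mathbf{Ax}$ by $\mathbf A\bar{\mathbf x}+\mathbf Hq(\mathbf G)(\mathbf y-\mathbf A\bar{\mathbf x})$. By (7), the squared error is, up to $o(W)$,

$$\mathbb E\operatorname{tr}\big[\mathbf H-2\mathbf H^2q+\mathbf H^2q^2\mathbf G\big]=\mathbb E\operatorname{tr}\mathbf H\big[t^{-1}\mathbf G^{-1}+\mathbf{HG}(q-\mathbf G^{-1})^2\big].$$

Here $\mathbf H=\sum_nu_n\mathbf A_n\mathbf A_n^T$ with $u=\theta v$. After division by $W$, the second term is arbitrarily small by Lemma 1(4). The first tends to $\partial_t\Lambda_T(\theta v,t)$. Since $\Lambda_T(\theta v,t)=\Lambda_T(v,\theta t)$, concavity bounds this by $\theta\,\partial_t\Lambda_T(v,t')$.

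Letting $\theta\downarrow1$ gives

$$\limsup_W\partial_t\mathcal F^W(t,b)\le\partial_t\mathcal F_T(t',b)$$

whenever $t'<t$ and the right side exists. Take $t'=t-\delta$, integrate in $t$, and let $\delta\downarrow0$. The integrands are bounded, and both functions equal $TJ(b)$ at $t=0$. So $\limsup_W\mathcal F^W\le\mathcal F_T$. ■

**Proof of Theorem 2:** Let $\mathcal E(n,N)$ be the optimal error for $x_n$ at time $N$, with $b=0$. Since $\mathcal F^W$ is concave in $b$, Lemma 5 gives

$$\liminf_W\frac1W\sum_{0\le n<N}\mathcal E(n,N)\ge\frac{\mathcal F_T(t,b)-\mathcal F_T(t,0)}b .$$

As $b\downarrow0$, every limit point of minimizers solves (8) with $b=0$, and so lies above $v_T$. By (D.2), the left side is therefore at least $\int_0^TD_T(a,t)\,da$.

On the other hand, (C.1) gives $\mathcal E(n,N)\le D_T(a(n),t')+o(1)$, uniformly in $n$, for every $t'<t$. If $t$ is a continuity point of $\int_0^TD_T\,da$, the two bounds together yield

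$$\frac1W\sum_{0\le n<N}\big|\mathcal E(n,N)-D_T(a(n),t)\big|\to0. \tag{D.3}$$

Revealing $x_0,\dots,x_{R-1}$ shows that $\mathcal E(n+R,N'+R)\ge\mathcal E(n,N')$ at any time $N'$. Also, $\mathcal E(n,N')$ is nonincreasing in $N'$. For $n\ge TW$, it follows that $\mathcal M_n(a,t)\ge\mathcal E(n',N)$ whenever $n'\ge0$, $n'\equiv n\pmod R$ and $a(n')\ge a$.

Average over those $n'$ whose age lies in $[a,a+\delta]$, apply (D.3), and let $\delta\downarrow0$. This proves the theorem at continuity points.

For general $t$, take continuity points decreasing to $t$. The optimal error is nonincreasing in the SNR and $D_T$ is right-continuous, so the bound holds at $t$. ■

### E. Proof of Theorem 3

For a mixture of a discrete law and an absolutely continuous law of weight $p$, Wu and Verdú [24] proved that $\lambda\operatorname{mmse}(\lambda)\to p$. Hence $J(\lambda)=(p+o(1))\log\lambda$.

For a solution of (8) with $b=0$,

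$$v\kappa=\lambda\operatorname{mmse}(\lambda),\qquad \operatorname{mmse}(\lambda)=v\,\big(1-\lambda\operatorname{mmse}(\lambda)\big).$$

Since $\sup_\lambda\lambda\operatorname{mmse}(\lambda)<1$, it suffices to find the exponent of $v_\infty(t^{-\alpha})$. We take $b=0$ and $\bar t=2t$, and omit $t$ from the notation where possible.

For $0<a\le T$,

$$\Lambda_a(v)\le\Lambda_T(v)-\Lambda_{T-a}\big(v(\cdot+a)\big)\le\frac aR\log\Big(1+Rt\int_0^1v\Big). \tag{E.1}$$

To see this, note that the older rows involve only the older columns. The middle expression is therefore the normalized log-determinant of a Schur complement on the last $aW/R$ rows. This complement dominates the identity plus the contribution of the newest $aW$ columns, which gives the lower bound. The upper bound follows from the inequalities of Hadamard and Jensen.

**Lemma 6:** For $a\le1$ and a constant profile $w$, we have $\Lambda_a(w)=a\,\varphi(taw)$. The function $\varphi$ is nonnegative and nondecreasing, and $\varphi(s)\ge(1/R-o(1))\log s$ as $s\to\infty$.

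***Proof***: Only the first $aW$ taps occur, so rescaling gives the identity with $\varphi(s)=\Lambda_1(1,s)$.

For $a=1$, write $\mathbf A=\sqrt R\,\mathbf{US}$. Here $\mathbf S$ is the $W\times W$ lower triangular Toeplitz matrix with entries $s_{\tau-n}/\sqrt W$. The matrix $\mathbf U$ is independent of $\mathbf S$, has orthonormal rows, and satisfies $\mathbb E\,\mathbf U^T\mathbf U=\mathbf I/R$.

By concavity, $\operatorname{tr}\log(\mathbf{UYU}^T)\ge\operatorname{tr}\mathbf U(\log\mathbf Y)\mathbf U^T$ for positive definite $\mathbf Y$. Hence

$$\mathbb E\log\det(\mathbf I+s\mathbf{AA}^T)\ge R^{-1}\,\mathbb E\log\det(\mathbf I+sR\,\mathbf{SS}^T).$$

Fix a large $L$. Conjugation by $\operatorname{diag}(e^{-Ln/W})$ replaces $s_k$ by $s_ke^{-Lk/W}$, and changes each singular value by a factor of at most $e^L$.

The resulting matrix differs from the circulant with the same first column by two terms. One has rank at most $W/\sqrt L$. The other has squared Frobenius norm at most $We^{-2\sqrt L}$, so at most $L^2e^{-2\sqrt L}W$ of its singular values exceed $1/L$.

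Each eigenvalue of the circulant has a real or imaginary part with variance at least $1/(8L)$. By the Berry–Esseen theorem, its modulus is at most $2/L$ with probability $O(L^{-1/2})+o(1)$.

Thus, in expectation, all but a fraction $O(L^{-1/2})+o(1)$ of the singular values of $\mathbf S$ exceed $e^{-L}/L$. Let $s\to\infty$ and then $L\to\infty$. ■

**Proof of Theorem 3:** Split $(0,a]$ into $L\ge2$ intervals of length $d\le1$. Apply the lower bound in (E.1) repeatedly, together with Lemma 6. Since $\Theta_0$ is nonnegative and nonincreasing, this gives

$$\Lambda_a(v)+\int_0^a\Theta_0(v)\ge d\sum_{j=1}^{L-1}\big[\varphi\big(td\,v(jd)\big)+\Theta_0\big(v(jd)\big)\big]. \tag{E.2}$$

Let $w=t^{-\beta}\le\mathbb EX^2$ and $d=t^{-\alpha+o(1)}$. Choosing $\lambda=\min(t,1/w)$ in $\Theta_0$ gives, uniformly in $w$,

$$\varphi(tdw)+\Theta_0(w)\ge\Big[\frac{(1-\alpha-\beta)^+}R+p\min(\beta,1)-o(1)\Big]\log t. \tag{E.3}$$

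First take $d=1$. Since $p<1/R$, we obtain, uniformly over integers $T\ge2$,

$$\mathcal F_T\ge(T-1)(p-o(1))\log t. \tag{E.4}$$

From now on, $a=t^{-\alpha}$.

*Upper bound on the error.* We have $0\le\mathcal F_T\le TJ(2t)$ for all $T$. So there are arbitrarily large $T$ with

$$\mathcal F_T-\mathcal F_{T-a}\le a\,(J(2t)+1).$$

Choose such a $T$ with $v_T(a)\ge v_\infty(a)/2$, and let $v$ be a minimizer for $\mathcal F_T$. By Lemma 5, $v\ge v_T$.

Use $v(\cdot+a)$ as a competitor for $\mathcal F_{T-a}$. Then (E.1) shows that the left side of (E.2) is at most $a(J(2t)+1)$. Hence some $w=t^{-\beta}\ge v_\infty(a)/2$ satisfies

$$\frac{(1-\alpha-\beta)^+}R+p\min(\beta,1)\le\frac{pL}{L-1}+o(1).$$

This implies $(1-\beta)(1-pR)\le\alpha+1/(L-1)+o(1)$. Let $t\to\infty$ and then $L\to\infty$. Together with $v_\infty\le\mathbb EX^2$, this proves the upper bound.

*Lower bound on the error.* Now let $v=v_\infty$, and pass to a sequence of $t$ along which $w_0:=v(a)=t^{-\beta+o(1)}$. We may assume that $\beta>0$.

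Then $\lambda(a;v)\to\infty$, so $v\kappa\ge p/2$ at all ages from $a$ onward. Also $w_0\ge\operatorname{mmse}(ta)$, which gives $\beta\le1-\alpha$. This settles the case $\alpha=0$, so let $\alpha>0$.

Take $a'\in[2a,1]$, and put $w=v(a')$ and $Q=a'w/(aw_0)$. We claim that $Q\le t^{o(1)}$, uniformly in $a'$.

Suppose $Q>1$. Let $v'$ equal $\min(v,w_0)$ on $(0,2a]$, equal $w$ on $(2a,a']$, and vanish beyond $a'$. Let $v''$ be obtained from $v'$ by multiplying it by $Q$ on $(0,2a]$.

Since $v'\le v$, with equality on $[a,2a]$, we have $v'\kappa(\cdot\,;v')\ge p/2$ on that interval. For the profile $v'$, the matrix $\mathbf V^{1/2}\mathbf A^T\mathbf G^{-1}\mathbf A\mathbf V^{1/2}$, restricted to ages up to $2a$, has eigenvalues $x\in[0,1]$. Passing to $v''$ raises the log-determinant by

$$\sum\log\big(1+(Q-1)x\big)\ge\log Q\sum x.$$

For an upper bound on this increase, apply (E.1) with $\int v''\le3a'w$. Lemma 6 gives $\Lambda_{a'}(v')\ge\Lambda_{a'-2a}(w)+2a\,\varphi(ta'w)$. Therefore

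$$\frac{pa}2\log Q\le\Lambda_{a'}(v'')-\Lambda_{a'}(v')\le2a\Big[\frac1R\log(1+3Rta'w)-\varphi(ta'w)\Big]\le a\cdot o(\log t).$$

This proves the claim. Integrating it over $a'$ gives

$$\int_0^1\min(v,w_0)\le a\,w_0\,t^{o(1)}. \tag{E.5}$$

Finally, consider the system at SNR $2t$. Run Algorithm 1 on it, without side information, with a profile $u\le2v$. Reveal $r_n$ with $b=1/w_0$ to a separate predictor.

The stored estimates at an update time do not use the samples of the latest slide. Predict those samples from these estimates, but use $\sqrt{w_0}\,r_n$ for cells of age at most $a$, and zero for $n<0$. The nominal error variances are at most $2\min(v,w_0)$. By (7), each prediction has mean squared error at most

$$\frac1{2t}+2R\int_0^1\min(v,w_0)+o(1).$$

The chain rule, the Gaussian bound on entropy and Lemma 5 now give

$$\frac{\mathcal F_T(2t,0)}T\le J(1/w_0)+\frac1R\log\Big(1+4Rt\int_0^1\min(v,w_0)\Big).$$

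Let $T\to\infty$ and use (E.4) and (E.5). Since $\beta\le1-\alpha$, we obtain $p\le p\beta+(1-\alpha-\beta)/R$. This is the required bound $\beta\le1-\alpha/(1-pR)$. ■
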